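# Convergence of the Stochastic Proximal Algorithm for Latent Variable Model Estimation: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalized and constrained estimators for latent variable models can be computed by the quasi-Newton stochastic proximal algorithm of Zhang and Chen (2022). Its convergence to a stationary point was derived from the theory of differential inclusions. In this paper, we give a short deterministic proof that uses one inequality for the proximal step and elementary facts about real sequences. We show that every sufficiently tight Moreau envelope of the objective function converges along the path. Hence the objective value converges, and the gap between the two must vanish. No limiting dynamics, smoothness of the envelope, or excursion estimates are needed. We also give a short proof of the rate $n^{-1/2+\epsilon}$ for the averaged iterate, improved to $n^{-1/2-\epsilon}$ when $\epsilon<1/2$. Four assumptions that are tacit in the original proofs are stated explicitly, and examples show that none can simply be dropped.

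## 1 Introduction

Latent variable models are usually fitted by maximizing a marginal likelihood. This is hard when the latent space is high-dimensional, and harder when the parameters are constrained or penalized. Zhang and Chen (2022), hereafter ZC, proposed an algorithm for such problems. Each iteration samples the latent variables, exactly or by Markov chain Monte Carlo (MCMC), and takes a proximal gradient step in a metric learned from the samples. Their Theorem 4.2 states that the iterates converge to a stationary point, and their Theorem 4.3 gives a rate for the Polyak–Ruppert average. We use the numbering of their arXiv version.

In this paper, we prove both theorems from first principles. For convergence, we use the whole family of Moreau envelopes of the objective function $F$. The envelopes approximate $F$ uniformly, so if each converges along the path, then so does $F$. The gap between $F$ and an envelope is then a convergent sequence. This gap also bounds from below the rate at which the envelope decreases, so its limit is zero. A zero gap implies stationarity.

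Our proof is closely related to that of Davis and Drusvyatskiy (2019), who introduced the Moreau envelope as a Lyapunov function for stochastic proximal methods. Their descent argument was extended to adaptive metrics by Alacaoglu, Malitsky and Cevher (2020), and to non-convex constraints by Davis, Drusvyatskiy and Shi (2020). Asi and Duchi (2019) and Li and Milzarek (2022) used it to obtain almost sure results. We also borrow two classical devices from smooth stochastic approximation: shifting the iterate by the tail of the noise series, and ruling out repeated crossings of a non-critical level (e.g., Delyon, Lavielle and Moulines, 1999). Our contribution is the closing argument described above, which we have not seen elsewhere, and the short proof that results.

Sections 2 and 3 recall the problem and the algorithm, and compare the available proofs. Section 4 states the results, and Section 5 concludes. The proofs are in Appendices A–C. Appendix D contains the counterexamples, which the proofs do not use.

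## 2 Estimation of Latent Variable Models

### 2.1 Problem Setup

The observed data are fixed and suppressed from the notation. Let $f(\xi\mid\beta)$ be the complete-data likelihood, with latent variables $\xi\in\Xi$ and parameters $\beta\in\mathcal B\subset\mathbb R^p$. Let $\pi_\beta\propto f(\cdot\mid\beta)$ be the posterior distribution. Given a smooth penalty $R_1$ and a non-smooth penalty $R_2$, the objective function is $F=h+g$, where
$$
h(\beta)=-\log\int f(\xi\mid\beta)\,d\xi+R_1(\beta),\qquad g=R_2+I_{\mathcal B}.
$$
Here $I_{\mathcal B}$ equals $0$ on $\mathcal B$ and $+\infty$ elsewhere.

Put $H(\xi,\beta)=-\log f(\xi\mid\beta)+R_1(\beta)$ and $G_\beta(\xi)=\partial H(\xi,\beta)/\partial\beta$. As in ZC, $h$ is smooth and
$$
\int G_\beta\,d\pi_\beta=\nabla h(\beta). \tag{2.1}
$$
The only smoothness we need is that $\nabla h$ is Lipschitz on a neighborhood of $\mathcal B$.

We write $w\in\partial g(x)$ if $g(y)\ge g(x)+w^\top(y-x)+o(\|y-x\|)$ as $y\to x$. Then $\partial F=\nabla h+\partial g$, and the set of stationary points is
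$$
\mathcal B^*=\{\beta\in\mathcal B:0\in\partial F(\beta)\}.
$$
ZC ask instead for some $w\in\partial F(\beta)$ with $w^\top(y-\beta)\ge0$ for all $y\in\mathcal B$. This defines the same set: since $F=+\infty$ outside $\mathcal B$, such a $w$ can be replaced by $0$.

### 2.2 Penalties and Constraints

ZC list no condition on $g$ for their convergence theorem. Their proof applies results of Duchi and Ruan (2018), which assume that $\mathcal B$ is convex and that $R_2$ is finite and convex on $\mathbb R^p$. For compact $\mathcal B$, the following condition is weaker.

**H0.** The function $g$ is Lipschitz on $\mathcal B$, and there is $\kappa\ge0$ such that for all $x,y\in\mathcal B$ and $w\in\partial g(x)$,
$$
w^\top(y-x)\le g(y)-g(x)+\kappa(1+\|w\|)\|y-x\|^2 .
$$

The convex case has $\kappa=0$. The indicator of a unit sphere has $\kappa=1/2$, because there $w=ax$ and $w^\top(y-x)=-a\|y-x\|^2/2$. The condition is preserved by sums over disjoint blocks of coordinates. It therefore covers both applications in ZC once the unbounded parameters are confined to a box. These are restricted latent class analysis, with linear constraints, and item factor analysis, with a Lasso penalty and unit-norm rows of a Cholesky factor.

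## 3 Stochastic Proximal Algorithm

### 3.1 General Algorithm

For a positive definite matrix $D$, let $\langle x,y\rangle_D=x^\top Dy$, $\|x\|_D^2=\langle x,x\rangle_D$, and
$$
\operatorname{Prox}^D_{\gamma,g}(x)=\operatorname*{arg\,min}_y\Big\{g(y)+\frac1{2\gamma}\|y-x\|_D^2\Big\}.
$$
If there are several minimizers, any measurable choice is allowed. Let $P_\beta$ be a Markov kernel with invariant distribution $\pi_\beta$. Exact sampling is the case $P_\beta(\xi,\cdot)=\pi_\beta$.

**Algorithm 1** (ZC). Fix $\beta_0\in\mathcal B$, $\xi_0\in\Xi$, $0<c_1\le c_2$, and $\gamma_t=t^{-1/2-\epsilon}$ with $\epsilon\in(0,1/2]$. For $t\ge1$, perform the following steps.

1. *Stochastic step.* Draw $\xi_t$ from $P_{\beta_{t-1}}(\xi_{t-1},\cdot)$.
2. *Proximal step.* From the samples so far, form a diagonal matrix $\tilde D_t$ with diagonal entries in $[c_1,c_2]$. Set
$$
D_t=\tfrac{t-1}{t}D_{t-1}+\tfrac1t\tilde D_t,\qquad
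\beta_t=\operatorname{Prox}^{D_t}_{\gamma_t,g}\big(\beta_{t-1}-\gamma_tD_t^{-1}G_{\beta_{t-1}}(\xi_t)\big).
$$

The averaged iterate is $\bar\beta_n=n^{-1}\sum_{t=1}^n\beta_t$.

ZC take $\tilde D_t$ to be a truncated estimate of the diagonal of the Hessian. We set $D_0=c_1I$, which does not affect the iterates, and use only
$$
c_1I\preceq D_t\preceq c_2I,\qquad \|D_t-D_{t-1}\|\le c_2/t\le c_2\gamma_t. \tag{3.1}
$$

### 3.2 Comparison with Related Proofs

**Differential inclusions.** ZC follow Duchi and Ruan (2018); see also Majewski, Miasojedow and Moulines (2018). This approach interpolates the iterates, proves compactness in a function space, and identifies the limits as solutions of a differential inclusion. It then proves descent along these solutions and transfers the conclusion back to the iterates. We use none of these steps.

**A single Moreau envelope.** The simplest earlier proof of a comparable result that we know is that of Li and Milzarek (2022). It starts, as ours does, from a bound on the step and a descent inequality. It then needs Lipschitz continuity of the gradient of the envelope, two martingale convergence arguments, and an analysis of the excursions of that gradient between two thresholds. Steps 3 and 4 of Appendix B, a paragraph each, replace all of this.

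Their theorem allows unbounded domains and needs no assumption on stationary values. It does not cover MCMC noise, a changing metric, or non-convex constraints. Remark 1 in Appendix B shows that, with unbiased gradients, our argument needs no assumption on stationary values either. An envelope with a varying parameter also appears in Condat and Richtárik (2026), where the parameter shrinks during a finite run to give last-iterate bounds.

**Convergence rates.** ZC derive their rate from seven lemmas and two propositions of Atchadé, Fort and Moulines (2017). We use one recursion for a corrected squared distance. The correction comes from the Poisson equation, a standard tool (Benveniste, Métivier and Priouret, 1990; Kushner and Yin, 2003). A mean squared error of order $\gamma_n$ is known for related recursions. See Li and Wai (2021) for the unconstrained case, and Li, Luo and Zhang (2026) for the projected case with a logarithmic factor.

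## 4 Theoretical Properties

Let $\mathcal F_t=\sigma(\xi_0,\dots,\xi_t)$ and $U_t=(\beta_{t-1}-\beta_t)/\gamma_t$. Let $\bar U_t$ be the mean of $U_t$ when $\xi_t$ is integrated against $\pi_{\beta_{t-1}}$, with the past held fixed. The matrix $D_t$ may be frozen in this integral or recomputed from the integration variable; our proof covers both readings. The letter $C$ denotes deterministic constants that may change from line to line.

We keep the labels of ZC for the conditions.

**H1.** $\mathcal B$ is compact, $\mathcal B^*$ is finite, and $F$ is one-to-one on $\mathcal B^*$.

**H2.** $\sup_{\beta\in\mathcal B}\int\|G_\beta\|^2\,d\pi_\beta<\infty$.

**H5.** With probability 1, the series $\sum_t\gamma_t(U_t-\bar U_t)$ converges.

Their H3, on weak convexity of $H$, is not needed, and their H4 is the sampling rule of Algorithm 1. They state their moment condition H2 separately for each $\beta$, but use its supremum over $\mathcal B$ in their Appendix A. We have stated the bound in that uniform form. Examples 1 and 2 in Appendix D show that the theorem is false without H0, and false with the pointwise form of H2.

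**Lemma 4.1.** *Let $\mathcal B$ be compact and assume H0. For $x\in\mathcal B$, $v\in\mathbb R^p$, $\gamma>0$ and $c_1I\preceq D\preceq c_2I$, write*
$$
\operatorname{Prox}^D_{\gamma,g}(x-\gamma D^{-1}v)=x-\gamma u,\qquad s=1+\|v\|.
$$
*Then $\|u\|\le Cs$, and for all $y\in\mathcal B$,*
$$
\langle u,y-x\rangle_D\le g(y)-g(x)+v^\top(y-x)+Cs\|y-x\|^2+C\gamma s^2. \tag{4.1}
$$

**Theorem 4.2.** *Assume H0, H1, H2 and H5, and let $\epsilon\in(0,1/2]$. Then, with probability 1, $\beta_t$ converges to a point of $\mathcal B^*$.*

The proof gives more. If H1 is weakened to "$\mathcal B$ is compact and $F(\mathcal B^*)$ has empty interior", then $F(\beta_t)$ still converges and every cluster point is stationary.

We turn to the rate. Fix $\beta_*\in\mathcal B^*$ and $\delta>0$, and let $\mathcal B_1=\{\beta\in\mathcal B:\|\beta-\beta_*\|\le\delta\}$. For a function $W:\Xi\to[1,\infty)$, write $|\varphi|_W=\sup_\xi\|\varphi(\xi)\|/W(\xi)$ and $\|\nu\|_W=\sup_{|\varphi|_W\le1}|\int\varphi\,d\nu|$. We need the following parts of ZC's conditions H6–H9, uniformly over $\beta,\beta'\in\mathcal B_1$ and $\xi\in\Xi$.

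**H6.** $(\nabla h(\beta)-\nabla h(\beta_*))^\top(\beta-\beta_*)\ge\mu\|\beta-\beta_*\|^2$ for some $\mu>0$.

**H7.** For $\gamma>0$ and diagonal $c_1I\preceq D\preceq c_2I$, the map $\operatorname{Prox}^D_{\gamma,g}$ is non-expansive in $\|\cdot\|_D$ on the set of all points $\beta-\gamma D^{-1}G_\beta(\xi)$ and $\beta-\gamma D^{-1}\nabla h(\beta)$.

**H8.** For some $\lambda,\rho\in(0,1)$ and all $k\ge1$,
$$
|G_\beta|_W\le C,\qquad P_\beta W^2\le\lambda W^2+C,\qquad \|P_\beta^k(\xi,\cdot)-\pi_\beta\|_W\le C\rho^kW(\xi).
$$

**H9.** Each of $|G_\beta-G_{\beta'}|_W$, $\|\pi_\beta-\pi_{\beta'}\|_W$ and $\|P_\beta(\xi,\cdot)-P_{\beta'}(\xi,\cdot)\|_W/W(\xi)$ is at most $C\|\beta-\beta'\|$.

ZC assume the drift inequality in H8 for $W^m$ with $m\ge4$, which implies ours by Jensen's inequality. Condition H7 holds whenever $g$ is convex. ZC state it for arguments in $\mathcal B_1$, but apply it at the points listed above (their Lemmas C.3 and C.7). Their proof also takes all iterates to lie in $\mathcal B_1$, since it applies H6 and H8 at every step. Examples 3 and 4 show that their bound fails without either convention.

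**Theorem 4.3.** *Let $\mathcal B$ be compact, assume H0 and H6–H9, and let $\epsilon\in(0,1/2)$. Fix $N\ge0$ and put $A_n=\{\beta_N,\dots,\beta_n\in\mathcal B_1\}$. Then there is a constant $C_N$ such that for all $n>N$,*
$$
\mathbb E\Big[\big(\|\beta_n-\beta_*\|^2+\|\bar\beta_n-\beta_*\|^2\big)1_{A_n}\,\Big|\,\mathcal F_N\Big]\le C_N\,W(\xi_N)^2\,n^{-1/2-\epsilon}. \tag{4.2}
$$

If the iterates stay in $\mathcal B_1$, the case $N=0$ implies ZC's bound
$$
\mathbb E\|\bar\beta_n-\beta_*\|^2\le Cn^{-1/2+\epsilon}.
$$
At the remaining value $\epsilon=1/2$, that bound follows from compactness alone. In general, a path converging to $\beta_*$ stays in $\mathcal B_1$ from some time on. So (4.2) also gives $\|\bar\beta_n-\beta_*\|^2=O_P(n^{-1/2-\epsilon})$ on the event $\{\beta_t\to\beta_*\}$.

## 5 Concluding Remarks

We have proved both convergence theorems of ZC in discrete time, without appealing to general results on stochastic approximation. The quasi-Newton matrices enter only through (3.1) and need not converge. Theorem 4.2 also covers the non-convex constraints of item factor analysis.

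Two questions remain. Like ZC, we assume H5 when MCMC is used, and it must be checked for each sampler. In addition, H7 generally fails for spherical constraints. A rate in that case would need a second-order condition that accounts for the curvature of $\mathcal B$.

## Appendix A. Proof of Lemma 4.1

The point $x^+=x-\gamma u\in\mathcal B$ minimizes
$$
y\mapsto g(y)+v^\top(y-x)+\frac1{2\gamma}\|y-x\|_D^2 .
$$
Compare with $y=x$. Since $g$ is Lipschitz on $\mathcal B$, we get $c_1\gamma\|u\|^2/2\le Cs\gamma\|u\|$. Hence $\|u\|\le Cs$.

Minimality also gives $w:=Du-v\in\partial g(x^+)$, and $1+\|w\|\le Cs$. By H0,
$$
w^\top(y-x^+)\le g(y)-g(x^+)+Cs\|y-x^+\|^2 .
$$
With $w$ and $y$ fixed, both sides are $Cs$-Lipschitz functions of $x^+\in\mathcal B$. Replacing $x^+$ by $x$ therefore costs at most $Cs\gamma\|u\|\le C\gamma s^2$. This is (4.1). ∎

## Appendix B. Proof of Theorem 4.2

Fix a path on which the series in H5 converges. The argument is deterministic, and all $o(1)$ terms are uniform in $y\in\mathcal B$. By smoothness and compactness, $F$ is Lipschitz on $\mathcal B$, say with constant $L$, and
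$$
\nabla h(x)^\top(y-x)\le h(y)-h(x)+C\|y-x\|^2\qquad(x,y\in\mathcal B).
$$

**Step 1: Removing the noise.** Apply Lemma 4.1 with $x=\beta_t$, $v=G_{\beta_t}(\xi)$, $\gamma=\gamma_{t+1}$ and $D=D_{t+1}$. On the left of (4.1), replace $D_{t+1}$ by $D_t$, which does not depend on $\xi$. By (3.1), this costs at most $C\gamma_{t+1}s$. Now integrate against $\pi_{\beta_t}$. By H2 and (2.1), we obtain $\|\bar U_{t+1}\|\le C$ and
$$
\langle\bar U_{t+1},y-\beta_t\rangle_{D_t}\le F(y)-F(\beta_t)+C\|y-\beta_t\|^2+C\gamma_{t+1}. \tag{B.1}
$$
Define
$$
z_t=\beta_t-\sum_{k>t}\gamma_k(U_k-\bar U_k).
$$
Then $z_t-\beta_t\to0$ and $z_{t+1}=z_t-\gamma_{t+1}\bar U_{t+1}$. Expand the square using (3.1), and then apply (B.1). For some constant $K_0>0$,
$$
\begin{aligned}
\|z_{t+1}-y\|^2_{D_{t+1}}-\|z_t-y\|^2_{D_t}
&\le2\gamma_{t+1}\langle\bar U_{t+1},y-z_t\rangle_{D_t}+C\gamma_{t+1}\|z_t-y\|^2+C\gamma_{t+1}^2\\
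&\le2\gamma_{t+1}\big\{F(y)+K_0\|z_t-y\|_{D_t}^2-F(\beta_t)+o(1)\big\}.
\end{aligned}\tag{B.2}
$$

**Step 2: The envelope and its gap.** Fix $K\ge K_0$ and put
$$
V_t=\min_{y\in\mathcal B}\big\{F(y)+K\|z_t-y\|^2_{D_t}\big\},\qquad \Delta_t=F(\beta_t)-V_t .
$$
Use a minimizer for $V_t$ as a candidate for $V_{t+1}$. By (B.2),
$$
V_{t+1}\le V_t-2K\gamma_{t+1}\{\Delta_t-o(1)\}. \tag{B.3}
$$
We also have
$$
-o(1)\le\Delta_t\le\frac{L^2}{4c_1K}+o(1). \tag{B.4}
$$
The lower bound comes from the candidate $y=\beta_t$. The upper bound comes from $F(\beta_t)-F(y)\le L\|z_t-y\|+o(1)$ and $Lr-c_1Kr^2\le L^2/(4c_1K)$. In particular, $V_t$ is bounded. Finally:

$(*)$ If $\beta_t\to x$ and $\Delta_t\to0$ along a subsequence, then $V_t\to F(x)$ along it, and $x\in\mathcal B^*$.

The first claim holds by continuity of $F$ on $\mathcal B$. Passing to the limit in $V_t\le F(y)+Kc_2\|z_t-y\|^2$ then gives $F(x)\le F(y)+Kc_2\|x-y\|^2$ for all $y\in\mathcal B$. Hence $0\in\partial F(x)$.

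**Step 3: Each envelope converges.** Suppose that $V_t$ does not converge. By H1, choose $a\notin F(\mathcal B^*)$ with $\liminf V_t<a<\limsup V_t$. Then $V_t\le a<V_{t+1}$ for infinitely many $t$. Along these times, (B.3) forces $\Delta_t\le o(1)$, so $\Delta_t\to0$ by (B.4). Using (B.3) again gives $V_{t+1}-V_t\to0$, and so $V_t\to a$. By compactness and $(*)$, $a\in F(\mathcal B^*)$, a contradiction.

**Step 4: The gap closes.** By Step 3 and (B.4),
$$
\limsup F(\beta_t)-\liminf F(\beta_t)\le\frac{L^2}{4c_1K}.
$$
This holds for every $K\ge K_0$, so $F(\beta_t)$ converges. Now fix one $K$. Then $\Delta_t=F(\beta_t)-V_t$ converges, and its limit is non-negative by (B.4). A positive limit would give $V_t\to-\infty$, by (B.3) and $\sum_t\gamma_t=\infty$. Hence $\Delta_t\to0$. By $(*)$, every cluster point of $\beta_t$ is stationary, and all of them have the value $\lim F(\beta_t)$. By H1 there is only one such point, so $\beta_t$ converges to it. ∎

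**Remark 1** (Exact sampling). With exact sampling, H5 and Step 3 can be skipped. Take $z_t=\beta_t$ and $\bar U_{t+1}=\mathbb E(U_{t+1}\mid\mathcal F_t)$. Lemma 4.1 and H2 give $\mathbb E(\|U_{t+1}\|^2\mid\mathcal F_t)\le C$. Thus (B.2) holds in conditional expectation, with $C\gamma_{t+1}$ in place of $o(1)$, and
$$
\mathbb E(V_{t+1}\mid\mathcal F_t)\le V_t-2K\gamma_{t+1}\Delta_t+CK\gamma_{t+1}^2,\qquad\Delta_t\ge0 .
$$
The bounded supermartingale $V_t+CK\sum_{k>t}\gamma_k^2$ converges almost surely, and $\mathbb E\sum_t\gamma_{t+1}\Delta_t<\infty$. As in Step 4, letting $K$ run through the integers shows that $F(\beta_t)$ converges, and then that $\Delta_t\to0$. So every cluster point is stationary, with no assumption on $\mathcal B^*$.

## Appendix C. Proof of Theorem 4.3

**Step 1: The correction.** For $\beta\in\mathcal B_1$, let $Q_\beta\varphi=P_\beta\varphi-\int\varphi\,d\pi_\beta$, acting on functions with the norm $|\cdot|_W$. Invariance gives $Q_\beta^k\varphi=P_\beta^k\varphi-\int\varphi\,d\pi_\beta$ for $k\ge1$. By H8, the operators $Q_\beta$ and $J_\beta=(I-Q_\beta)^{-1}=\sum_{k\ge0}Q_\beta^k$ are uniformly bounded. They are Lipschitz in $\beta$, by H9 and the identity $J_\beta-J_{\beta'}=J_\beta(Q_\beta-Q_{\beta'})J_{\beta'}$.

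Hence $\Psi_\beta=Q_\beta J_\beta G_\beta$ is bounded and Lipschitz in $\beta$ for the norm $|\cdot|_W$. It satisfies $\Psi_\beta=Q_\beta(G_\beta+\Psi_\beta)$ and $\int\Psi_\beta\,d\pi_\beta=0$. By (2.1),
$$
P_\beta(G_\beta+\Psi_\beta)=\nabla h(\beta)+\Psi_\beta. \tag{C.1}
$$
Write $e_t=\beta_t-\beta_*$ and $W_t=W(\xi_t)$. For $t>N$, define on $A_{t-1}$
$$
S_t=\big\|e_t-\gamma_tD_t^{-1}\Psi_{\beta_{t-1}}(\xi_t)\big\|^2_{D_t}.
$$

**Step 2: The recursion.** Let $t\ge t_0$, where $t_0>N$ is a sufficiently large constant. Write $\gamma=\gamma_{t+1}$ and work on $A_t$. Since $\epsilon<1/2$, we have $1/t=o(\gamma)$, so we may assume $\|D_{t+1}-D_t\|\le\mu\gamma$.

Apply H0 to $-\nabla h(\beta_*)\in\partial g(\beta_*)$. For small $\gamma$, it shows that $\beta_*$ is the unique minimizer of
$$
y\mapsto g(y)+\nabla h(\beta_*)^\top(y-\beta_*)+\frac1{2\gamma}\|y-\beta_*\|^2_{D_{t+1}}.
$$
That is, $\beta_*=\operatorname{Prox}^{D_{t+1}}_{\gamma,g}(\beta_*-\gamma D_{t+1}^{-1}\nabla h(\beta_*))$. Put $d=G_{\beta_t}(\xi_{t+1})-\nabla h(\beta_*)$. By H7,
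$$
\|e_{t+1}\|^2_{D_{t+1}}\le\|e_t-\gamma D_{t+1}^{-1}d\|^2_{D_{t+1}}
\le\|e_t\|^2_{D_t}+\mu\gamma\|e_t\|^2-2\gamma e_t^\top d+C\gamma^2W_{t+1}^2. \tag{C.2}
$$
Lemma 4.1 gives $\|\beta_k-\beta_{k-1}\|\le C\gamma W_k$ for $k=t,t+1$. Also, $\gamma_t-\gamma=O(\gamma^2)$ and $e_t$ is bounded. Expanding the squares and using the bounds on $\Psi$ yields
$$
\begin{aligned}
S_t&=\|e_t\|^2_{D_t}-2\gamma e_t^\top\Psi_{\beta_t}(\xi_t)+O(\gamma^2W_t^2),\\
S_{t+1}&=\|e_{t+1}\|^2_{D_{t+1}}-2\gamma e_t^\top\Psi_{\beta_t}(\xi_{t+1})+O(\gamma^2W_{t+1}^2),
\end{aligned}
$$
with deterministic implied constants. Insert (C.2) and condition on $\mathcal F_t$. By (C.1) and H8, and then by H6,
$$
\begin{aligned}
\mathbb E(S_{t+1}\mid\mathcal F_t)
&\le S_t+\mu\gamma\|e_t\|^2-2\gamma e_t^\top\{\nabla h(\beta_t)-\nabla h(\beta_*)\}+C\gamma^2W_t^2\\
&\le(1-c\gamma)S_t+C\gamma^2W_t^2 .
\end{aligned}\tag{C.3}
$$
Here $c=\mu/(2c_2)$, and we used $S_t\le2c_2\|e_t\|^2+C\gamma^2W_t^2$.

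**Step 3: Solving the recursion.** Iterating the drift inequality in H8 gives $\mathbb E(W_t^21_{A_{t-1}}\mid\mathcal F_N)\le CW_N^2$ for all $t>N$. Put $a_t=\mathbb E(S_t1_{A_{t-1}}\mid\mathcal F_N)/W_N^2$, so that $a_{t_0}\le C$. We may take $t_0$ so large that, for $t\ge t_0$,
$$
c\gamma_{t+1}\le1,\qquad \gamma_t/\gamma_{t+1}\le1+1/t\le1+c\gamma_{t+1}/2 .
$$
Since $S_t\ge0$ and $A_t\subset A_{t-1}$, (C.3) gives $a_{t+1}\le(1-c\gamma_{t+1})a_t+C\gamma_{t+1}^2$. If $a_t\le M\gamma_t$ with $M\ge2C/c$, then
$$
a_{t+1}\le M\gamma_{t+1}(1-c\gamma_{t+1}/2)+C\gamma_{t+1}^2\le M\gamma_{t+1}.
$$
By induction, $a_t\le M\gamma_t$ for all $t\ge t_0$, once $M$ is large enough. As $\|e_t\|^2\le CS_t+C\gamma_t^2W_t^2$, it follows that
$$
\mathbb E(\|e_t\|^21_{A_t}\mid\mathcal F_N)\le C_NW_N^2\gamma_t\qquad(t\ge t_0).
$$
The finitely many earlier terms are bounded by compactness. Finally, $\|\bar\beta_n-\beta_*\|^2\le n^{-1}\sum_{t=1}^n\|e_t\|^2$ and $n^{-1}\sum_{t=1}^n\gamma_t\le C\gamma_n$. Since $A_n\subset A_t$ for $N\le t\le n$, this proves (4.2). ∎

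## Appendix D. Counterexamples

Each example satisfies ZC's conditions as printed. We take $D_t=I$ throughout, and $g=I_{\mathcal B}$ in Examples 2–4. In Examples 3 and 4, $\epsilon<1/2$ and $\Gamma_n=\sum_{t\le n}\gamma_t\asymp n^{1/2-\epsilon}$, so ZC's rate is $O(1/\Gamma_n)$.

**Example 1** (No condition on $g$). Take a single latent state, $H=h=0$, $\mathcal B=[-1,1]$, $\gamma_t=1/t$ and $\beta_0=1$. Let $R_2(y)=y$ for $y\le0$ and $R_2(y)=y^2/2$ for $y\ge0$. If $\beta_{t-1}=1/t$, the proximal objective has derivative $ty$ for $y<0$ and $(t+1)y-1$ for $y>0$. Hence $\beta_t=1/(t+1)\to0$. But $\partial F(0)$ is empty, and $\mathcal B^*=\{-1\}$.

**Example 2** (Pointwise moments). Let $\mathcal B=[-\frac12,\frac12]$, let $T$ be the projection onto $\mathcal B$, and take $\gamma_t=1/t$ and $\beta_0=\frac12$. Let $\Xi$ consist of $\mathbb R$ and one extra point $\xi_0$ of measure zero, with $H(\xi_0,\beta)=\beta^2/4$. Let $P_\beta$ be the identity kernel. Then $\beta_t=\frac12\prod_{k\le t}(1-\frac1{2k})\to0$, and $\beta_t^2/\gamma_{t+1}=c+O(1/t)$ for some $c>0$.

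Let $\phi$ be a $C^2$ unimodal probability density with compact support, vanishing to exactly third order at both ends. Then $|\phi'|\le C\phi^{2/3}$ and $|\phi''|\le C\phi^{1/3}$. By making its rising part narrow enough, we ensure that $b:=\int c\phi\,T(\phi'/(c\phi))<0$. For $\xi\in\mathbb R$, put $q(\xi)=e^{-|\xi|}/2$ and
$$
\pi_\beta(\xi)=(1-\beta^2)q(\xi)+\beta^2\phi(\xi-1/\beta),\qquad H(\xi,\beta)=b\beta-\log\pi_\beta(\xi),
$$
with $\pi_0=q$. Then $h(\beta)=b\beta$, so the limit $0$ is not stationary. By the weighted AM–GM inequality, $G_\beta^2$ and $|\partial^2H/\partial\beta^2|$ are bounded, uniformly in $\beta$ near $\mathcal B$, by $q^{-2/3}$ times a polynomial in $|\xi|$. This bound is integrable under each $\pi_\beta$, so ZC's pointwise H2 and H3 hold.

To check H5, write $x=\beta_t$ and $\gamma=\gamma_{t+1}$ for large $t$, so that $\gamma U=x-T(x-\gamma G_x)$. Outside the support of $\phi(\cdot-1/x)$ we have $U=b+O(x)$, and this region has probability $1-O(x^2)$. On that support,
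$$
\gamma U=-T(\gamma\phi'/\pi_x)+O(x),\qquad \pi_x/\gamma=c\phi+O(x^2).
$$
Since $a\mapsto aT(\phi'/a)$ is $\frac12$-Lipschitz, this region contributes $-b+O(x)$ to $\bar U_{t+1}$. Hence $\bar U_{t+1}$ and $U_{t+1}=\beta_t/2$ are both $O(t^{-1/2})$, and H5 holds.

**Example 3** (H7 only on $\mathcal B_1$). Take a single latent state, $\mathcal B=\{(\cos\theta,\sin\theta):0\le\theta\le\pi/4\}$, and the strongly convex function $H=h(x)=(\|x\|^2+x_2^6)/8$. The only stationary point is $\beta_*=(1,0)$. The proximal map is the identity on $\mathcal B$, so the printed H7 holds.

One step multiplies the slope $r=x_2/x_1$ by $1-3\gamma x_2^4/(4-\gamma)$. Since $x_2^4\le\min(r^4,\frac14)$, this increases $r^{-4}$ by at most $C\gamma$. Starting at $\theta=\pi/4$, the first $n$ iterates therefore have $x_2\ge\Gamma_n^{-1/4}/C$. Hence $\|\bar\beta_n-\beta_*\|^2\ge\Gamma_n^{-1/2}/C$.

**Example 4** (Iterates outside $\mathcal B_1$). Let $\mathcal B=[0,2]$, $h'(x)=\frac3{16}x^3(x-1)$, $\Xi=[-1,1]$, $\pi_\beta(\xi)=\{1+m(\beta)\xi\}/2$ and $H=h-\log\pi_\beta$. Here $m$ is smooth, $|m|\le\frac12$, $m=0$ on $[0,\frac32]$, $m(2)=0$ and $m'(2)=\frac12$.

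Sample exactly and start from $\beta_0=2$. Then $\beta_1=(1+\xi_1)/2$ is uniform on $(0,1)$. Afterwards there is no noise, and $\beta_t$ increases to $\beta_*=1$. All the conditions hold for small $\delta$. However, $\beta_t^{-2}\ge\beta_{t-1}^{-2}-2\gamma_t$ for $t\ge2$. So $\beta_1\le(4+2\Gamma_n)^{-1/2}$ implies $\bar\beta_n\le\frac12$, and
$$
\mathbb E|\bar\beta_n-\beta_*|^2\ge\tfrac14(4+2\Gamma_n)^{-1/2}.
$$
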